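# A Short Proof of the Amini–Thévenaz–Ward–Unser Theorems on Linear Bayesian Interpolation of AR(1) Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a continuous-time first-order autoregressive (AR) process driven by a symmetric Lévy innovation and sampled without noise. Amini, Thévenaz, Ward, and Unser showed that its posterior mean between the samples is linear in the data for every α-stable innovation, 0 < α ≤ 2. They also showed that, for a non-stable innovation with a finite first moment, it is linear at all points exactly when the pole of the system is at the origin. We give a short, self-contained proof of these statements. For integrable innovations, linearity amounts to the proportionality of two log-characteristic functions. When the pole is nonzero, differentiating this relation with respect to the interpolation point shows that the Lévy exponent, on a logarithmic frequency scale, solves h′ = λh. The same argument shows that linearity on a single open interval already forces stability.**

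***Index Terms*—Autoregressive Process, Bayesian Interpolation, Lévy Exponent, Linear Regression, Stable Law.**

## I. Introduction

First-order autoregressive processes, also called Ornstein–Uhlenbeck processes, are among the most basic models of correlated signals. When the driving noise (innovation) is Gaussian, the posterior mean of an unobserved value is a linear function of the samples. Amini, Thévenaz, Ward, and Unser [1] asked which other symmetric innovations share this property, and answered the question for those that are stable or have a finite first moment. The stable case is also treated in [2].

Linear regression has a long history in the characterization of probability laws; see Laha [3] and the monograph [4]. The criterion for a summand to have linear regression on a sum of independent terms comes from this literature, and it is known in estimation theory as a matching condition [5]. Regression between jointly stable variables, including those without a mean, is studied in [6], [7].

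For processes, Prakasa Rao [8] characterized symmetric stable Lévy processes with finite mean through the regression of one stochastic integral on another. Cambanis and Fakhre-Zakeri [9] determined when the reversed-time predictor of a heavy-tailed AR(1) sequence is linear. The linear interpolation rule for integrable Lévy processes is their harness property; see Jacod and Protter [10] and Mansuy and Yor [11].

### A. Scope

We reprove the three theorems of [1] for the full model of that paper. This includes poles of either sign, stability indices α ≤ 1, and innovations without a density. Apart from the standard facts that define the model, we use only elementary Fourier analysis and conditioning.

### B. Contribution

The proof in [1], which is the only proof of the full classification that we know, first represents the interpolator of a general innovation as a ratio of Fourier integrals. It then shows that linearity imposes a three-term functional equation on the Lévy exponent $f$. This equation is derived and solved in four claims, which involve a constant ratio of differences, a geometric series, and Cauchy's functional equation.

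We need neither the representation nor the three-term equation. For a point $x$ between consecutive sampling nodes $a$ and $b$, and a pole at $-\kappa$, all three theorems are read off the relation

$$\int_a^x f(\omega \mathrm{e}^{\kappa\tau})\,\mathrm{d}\tau=c(x)\int_a^b f(\omega \mathrm{e}^{\kappa\tau})\,\mathrm{d}\tau .$$

It visibly holds if $\kappa=0$ or if $f$ is a multiple of a power of $|\omega|$. Its derivative in $\omega$ is the three-term equation of [1]. Our observation is that one should differentiate in $x$ instead. This leaves a single value of $f$ on the left, and a second differentiation finishes the proof.

The two lemmas that lead to the relation rest on known ideas, and we prove both in full. Lemma 1 is the classical regression criterion [3]–[7]. Lemma 2 is a version of the reduction to one increment in [1, Lemma 2].

### C. Outline

Section II describes the model and Section III states the theorems. Sections IV and V contain one lemma each, and Section VI deduces the theorems. Section VII concludes.

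## II. AR(1) Model

Let $Z$ be a symmetric Lévy process indexed by $\mathbb{R}$, with $Z(0)=0$. The innovation $w$ is its generalized derivative, and the AR(1) process $s$ solves $s'+\kappa s=w$, where $\kappa\in\mathbb{R}$. The innovation has a *finite first moment* if $\mathbb{E}|Z(1)|<\infty$.

### A. Shaping Operator

As in [1], we select the solution

$$s(x)=\begin{cases}\int_{-\infty}^x \mathrm{e}^{-\kappa(x-\tau)}\,\mathrm{d}Z(\tau), & \kappa>0,\\[2pt] s(0)+Z(x), & \kappa=0,\\[2pt] -\int_x^{\infty}\mathrm{e}^{-\kappa(x-\tau)}\,\mathrm{d}Z(\tau), & \kappa<0.\end{cases}\tag{1}$$

For $\kappa=0$, the boundary value $s(0)$ is a function of $\{Z(\tau)\}_{\tau\le0}$. The improper integrals converge when $\mathbb{E}\log(1+|Z(1)|)<\infty$ [12, Thm. 17.5], which is true under the hypotheses of each theorem below. In all three cases,

$$\mathrm{e}^{\kappa y}s(y)-\mathrm{e}^{\kappa x}s(x)=\int_x^y\mathrm{e}^{\kappa\tau}\,\mathrm{d}Z(\tau),\qquad x<y.\tag{2}$$

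### B. Innovation Process

An increment of $Z$ over an interval of length $t$ has the characteristic function $\mathrm{e}^{tf(\omega)}$. By the Lévy–Khintchine formula [12, Thm. 8.1],

$$f(\omega)=-\gamma\omega^2-\int_{\mathbb{R}\setminus\{0\}}(1-\cos v\omega)\,V(\mathrm{d}v),$$

where $\gamma\ge0$ and $V$ is a symmetric positive measure that integrates $\min(1,v^2)$. Thus $f$ is even, continuous, and nonpositive, with $f(0)=0$ and $f(\omega)=O(\omega^2)$ at infinity. We exclude the zero innovation $f\equiv0$. The innovation is *α-stable* if $f(\omega)=-|\sigma\omega|^\alpha$ with $\sigma>0$ and $0<\alpha\le2$.

For a continuous function $\varphi$, passing to the limit in Riemann sums gives

$$\mathbb{E}\Big\{\exp\Big(\mathrm{j}\omega\int_x^y\varphi\,\mathrm{d}Z\Big)\Big\}=\exp\Big(\int_x^y f\big(\omega\varphi(\tau)\big)\,\mathrm{d}\tau\Big).\tag{3}$$

### C. Discrete Samples

We observe $s$ on a finite or countable set $K$ of nodes, such as $\{0,\dots,m\}$ or $\mathbb{Z}$. Throughout, $a<b$ are consecutive nodes. If $\kappa=0$, we assume $a\ge0$ because of the boundary condition, as does [1].

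The Bayesian interpolator is

$$\hat s(x)=\mathbb{E}\big\{s(x)\,\big|\,\{s(k)\}_{k\in K}\big\}.$$

Here, a conditional expectation is the mean of the conditional law. It *exists* if that law almost surely has a finite first moment, which can happen for a non-integrable variable. Equalities between random variables hold almost surely.

We call $\hat s$ *linear at* $x$ if $\hat s(x)$ is a linear combination of samples with deterministic coefficients. For infinite $K$, we also allow limits in probability of such combinations.

## III. Main Results

The theorems are numbered as in [1]. The first two give weights $c(x)$ for which

$$\hat s(x)=\big(1-c(x)\big)\,\mathrm{e}^{-\kappa(x-a)}s(a)+c(x)\,\mathrm{e}^{\kappa(b-x)}s(b),\qquad a\le x\le b.\tag{4}$$

**Theorem 1.** *Let $\kappa\ne0$ and let the innovation be symmetric α-stable, $0<\alpha\le2$. Then $\hat s$ exists on $[a,b]$ and is given by (4) with*

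$$c(x)=\frac{\mathrm{e}^{\alpha\kappa x}-\mathrm{e}^{\alpha\kappa a}}{\mathrm{e}^{\alpha\kappa b}-\mathrm{e}^{\alpha\kappa a}}.\tag{5}$$

*If the nodes are consecutive integers, this reads $\hat s(x)=\sum_k s(k)\beta_\kappa^{(\alpha)}(x-k)$, where $\beta_\kappa^{(\alpha)}$ vanishes outside $[-1,1]$ and*

$$\beta_\kappa^{(\alpha)}(x)=\mathrm{e}^{-\kappa(1-\frac\alpha2)x}\,\frac{\sinh\big(\frac{\alpha\kappa}2(1-|x|)\big)}{\sinh\frac{\alpha\kappa}2},\qquad |x|\le1.$$

For a gap of arbitrary length, (4) and (5) correspond to the rescaled kernel $\beta^{(\alpha)}_{\kappa(b-a)}$. The subscript $\kappa$ in [1, Prop. 1(i)] should be corrected accordingly.

**Theorem 2.** *Let $\kappa=0$ and $a\ge0$. If the symmetric innovation has a finite first moment or is stable, then $\hat s$ exists on $[a,b]$ and is given by (4) with $c(x)=(x-a)/(b-a)$. It is therefore the linear spline through the samples.*

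The third theorem is the converse. In [1], it is stated with linearity at all points as the hypothesis.

**Theorem 3.** *Let $\kappa\ne0$ and let the symmetric innovation have a finite first moment. If $\hat s$ is linear at every point of a nonempty open interval $I\subset[a,b]$, then the innovation is α-stable for some α.*

## IV. Preliminaries

We begin with the regression of a summand on a sum. Part (ii) of the lemma is needed only for $\alpha\le1$.

**Lemma 1.** *Let $X$ and $Y$ be independent, let $S=X+Y$, and let $c\in\mathbb{R}$. Suppose that $X$ and $S$ have the characteristic functions $\mathrm{e}^{g}$ and $\mathrm{e}^{G}$, with $g$ and $G$ real.*

(i) *If $X$ and $Y$ are integrable, then $\mathbb{E}\{X|S\}=cS$ if and only if $g=cG$.*

(ii) *If $G(\omega)=-|\sigma\omega|^\alpha$ is a stable exponent and $g=cG$ with $0<c<1$, then $\mathbb{E}\{X|S\}$ exists and equals $cS$.*

**Proof.** (i) Integrability makes $g$ and $G$ differentiable. By independence, $\mathbb{E}\{X\mathrm{e}^{\mathrm{j}\omega S}\}=-\mathrm{j}g'\mathrm{e}^{g}\,\mathrm{e}^{G-g}$, so that

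$$\mathbb{E}\big\{(X-cS)\,\mathrm{e}^{\mathrm{j}\omega S}\big\}=-\mathrm{j}\,(g-cG)'(\omega)\,\mathrm{e}^{G(\omega)}.$$

The left side is the Fourier transform of the finite signed measure $B\mapsto\mathbb{E}\{(X-cS)\mathbf{1}_{S\in B}\}$. It therefore vanishes identically if and only if $\mathbb{E}\{X|S\}=cS$. Since $g(0)=G(0)=0$, the right side vanishes identically if and only if $g=cG$.

(ii) For $t>0$, let $p_t$ be the density with characteristic function $\mathrm{e}^{tG}$. The variables $X$, $Y$, $S$ have the densities $p_c$, $p_{1-c}$, $p_1$. The function $G'\mathrm{e}^{tG}$ is integrable for every $\alpha>0$, so integration by parts in the inversion formula gives

$$y\,p_t(y)=\frac{t}{2\pi\mathrm{j}}\int_{\mathbb{R}}G'(\omega)\,\mathrm{e}^{tG(\omega)}\,\mathrm{e}^{-\mathrm{j}\omega y}\,\mathrm{d}\omega.$$

In particular, $y\,p_c(y)$ is bounded. Its convolution with $p_{1-c}$ thus converges absolutely and, by Fubini's theorem,

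$$\int_{\mathbb{R}} y\,p_c(y)\,p_{1-c}(z-y)\,\mathrm{d}y=\frac{c}{2\pi\mathrm{j}}\int_{\mathbb{R}}G'(\omega)\,\mathrm{e}^{G(\omega)}\,\mathrm{e}^{-\mathrm{j}\omega z}\,\mathrm{d}\omega=c\,z\,p_1(z).$$

Division by $p_1(z)$, which is positive almost surely at $z=S$, gives the claim. ■

## V. Bayesian Interpolation

For $a\le x\le b$, put

$$U_x=\mathrm{e}^{\kappa x}s(x)-\mathrm{e}^{\kappa a}s(a)=\int_a^x\mathrm{e}^{\kappa\tau}\,\mathrm{d}Z(\tau).$$

The variables $U_x$ and $U_b-U_x$ are independent. By (3), the characteristic function of $U_x$ is $\mathrm{e}^{F_x}$, where

$$F_x(\omega)=\int_a^x f(\omega\mathrm{e}^{\kappa\tau})\,\mathrm{d}\tau.\tag{6}$$

If the innovation has a finite first moment, then $U_x$ is integrable. Indeed, adding an independent symmetric term cannot decrease a first absolute moment, so $\mathbb{E}|Z(t)|\le n\,\mathbb{E}|Z(1)|$ for integers $n\ge|t|$. Integration by parts gives $U_x=[\mathrm{e}^{\kappa\tau}Z(\tau)]_a^x-\kappa\int_a^x\mathrm{e}^{\kappa\tau}Z(\tau)\,\mathrm{d}\tau$, in which every term is then integrable.

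The next lemma reduces interpolation to the regression of $U_x$ on $U_b$.

**Lemma 2.** *Let $a<x<b$.*

(i) *If $\mathbb{E}\{U_x|U_b\}$ exists, then so does $\hat s(x)$, and*

$$\mathrm{e}^{\kappa x}\hat s(x)=\mathrm{e}^{\kappa a}s(a)+\mathbb{E}\{U_x|U_b\}.\tag{7}$$

*In particular, $\mathbb{E}\{U_x|U_b\}=c(x)U_b$ implies (4).*

(ii) *If the innovation has a finite first moment and $\hat s$ is linear at $x$, then $\mathbb{E}\{U_x|U_b\}=c(x)U_b$ for some real number $c(x)$.*

**Proof.** Let $\mathcal{G}$ be the σ-field generated by the increments of $Z$ within $(-\infty,a]$ and within $[b,\infty)$. It is independent of $(U_x,U_b)$. By (1), $s(a)$ is $\mathcal{G}$-measurable if $\kappa\ge0$, and $s(b)$ is if $\kappa<0$. By (2), every sample therefore lies in the vector space

$$\mathcal{L}=\{cU_b+R\;:\;c\in\mathbb{R},\ R\text{ is }\mathcal{G}\text{-measurable}\}.$$

(i) Since $U_b$ is a function of two samples, the σ-field of the samples lies between $\sigma(U_b)$ and $\sigma(U_b)\vee\mathcal{G}$. By independence, $U_x$ has the same conditional law given either of these two, and hence also given the samples. This proves (7).

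(ii) Linearity puts $\hat s(x)$ in $\mathcal{L}$.¹ By (7), $\mathbb{E}\{U_x|U_b\}=cU_b+R$ with a $\mathcal{G}$-measurable $R$. Thus $R$ is both a function of $U_b$ and independent of $U_b$, so it is constant. Taking expectations gives $R=0$, because $U_x$ and $U_b$ are symmetric. ■

¹ For infinite $K$, we use that $\mathcal{L}$ is closed under limits in probability. If $c_nU_b+R_n$ converges, so does $c_n\tilde U+R_n$, where $\tilde U$ is a copy of $U_b$ independent of $Z$. Hence $c_n(U_b-\tilde U)$ converges. As $f\not\equiv0$, the variable $U_b$ is not constant, so $c_n$ converges, and then $R_n$ does too.

## VI. Proofs

We apply Lemma 1 with $X=U_x$, $S=U_b$, $g=F_x$, and $G=F_b$. At $x=a$ and $x=b$, Theorems 1 and 2 are trivial, so we take $a<x<b$.

### A. Proof of Theorem 1

By (6), $F_x(\omega)=-|\sigma\omega|^\alpha\int_a^x\mathrm{e}^{\alpha\kappa\tau}\mathrm{d}\tau$. Hence $F_x=c(x)F_b$, with $c(x)\in(0,1)$ given by (5). Lemmas 1(ii) and 2(i) yield (4). For $b=a+1$ and $x=a+r$, we have

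$$1-c(x)=\mathrm{e}^{\frac{\alpha\kappa}2r}\,\frac{\sinh\big(\frac{\alpha\kappa}2(1-r)\big)}{\sinh\frac{\alpha\kappa}2},\qquad c(x)=\mathrm{e}^{\frac{\alpha\kappa}2(r-1)}\,\frac{\sinh\big(\frac{\alpha\kappa}2r\big)}{\sinh\frac{\alpha\kappa}2},$$

so the coefficients in (4) are $\beta_\kappa^{(\alpha)}(r)$ and $\beta_\kappa^{(\alpha)}(r-1)$. □

### B. Proof of Theorem 2

Here $F_x=(x-a)f=\frac{x-a}{b-a}F_b$. Lemmas 1 and 2(i) yield (4). □

### C. Proof of Theorem 3

By Lemmas 2(ii) and 1(i), $F_x=c(x)F_b$ for every $x\in I$. Put

$$h(t)=f(\mathrm{e}^{\kappa t}),\qquad H(t)=\int_{t+a}^{t+b}h(\tau)\,\mathrm{d}\tau.$$

At $\omega=\mathrm{e}^{\kappa t}$, the relation $F_x=c(x)F_b$ becomes

$$\int_{t+a}^{t+x}h(\tau)\,\mathrm{d}\tau=c(x)H(t),\qquad t\in\mathbb{R},\ x\in I.\tag{8}$$

The function $h$ is continuous and nonpositive. It is not identically zero, because $\mathrm{e}^{\kappa t}$ ranges over $(0,\infty)$ when $\kappa\ne0$. Hence $H$ is differentiable and $H(t_0)\ne0$ for some $t_0$. Setting $t=t_0$ in (8) shows that $c$ is differentiable, and differentiation in $x$ gives

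$$h(t+x)=c'(x)H(t).\tag{9}$$

With $x$ fixed, (9) shows that $h$ is differentiable on $\mathbb{R}$. With $t=t_0$, it then shows that $c'$ is differentiable on $I$. A second differentiation in $x$ gives

$$h'(t+x)=c''(x)H(t).\tag{10}$$

Now fix $x\in I$. Since $h\not\equiv0$, (9) implies $c'(x)\ne0$. Comparing (9) and (10), we obtain

$$h'=\lambda h\ \text{ on }\mathbb{R},\qquad \lambda=c''(x)/c'(x).$$

Thus $h(t)=h(0)\mathrm{e}^{\lambda t}$ with $h(0)<0$. As $f$ is even, $f(\omega)=h(0)|\omega|^\alpha$ for $\omega\ne0$, where $\alpha=\lambda/\kappa$. The limit $f(\omega)\to0$ at the origin forces $\alpha>0$, and the bound $f(\omega)=O(\omega^2)$ at infinity forces $\alpha\le2$. The innovation is therefore α-stable. □

**Remark 1.** Linearity at a single point does not always suffice in Theorem 3. Let $1<\alpha<2$ and $q=\mathrm{e}^{\kappa(b-a)/2}$, and take $f(\omega)=-\sum_{n\in\mathbb{Z}}q^{-n\alpha}\big(1-\cos(q^n\omega)\big)$. This innovation has a finite first moment, and it is not stable because its Lévy measure is discrete. Since $f(q\omega)=q^\alpha f(\omega)$, we have $F_b=(1+q^\alpha)F_{(a+b)/2}$, so $\hat s$ is linear at the midpoint. Such semistable laws also arise in the discrete-time problem of [9].

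## VII. Conclusion

For symmetric innovations that are stable or have a finite first moment, we derived the classification of [1] from the single relation $F_x=c(x)F_b$. Substitution gives the interpolators in the stable and Lévy cases, and two differentiations in $x$ exclude every other case. Like [1], we make no claim about non-stable innovations without a first moment.
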